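# A Short Proof That Recursive Timescale Graphical Event Models Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Gunawardana and Meek (2016) showed that Recursive Timescale Graphical Event Models (RTGEMs) approximate, in divergence per unit time, every stationary finite-horizon marked point process whose intensities are Lipschitz and bounded above and away from zero. Their proof separates histories into good and bad ones and estimates the contribution of each.

We give a proof that needs no such estimates. When the process is generated by thinning, its recent history is a subset of a finite Poisson set whose law does not change with time, and the theorem follows from bounded convergence. A variant of the argument removes both the Lipschitz condition and the lower bound. The same coupling also gives a short proof of the companion theorem on greedy structure learning.

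## 1 Introduction

A model of an event stream must say how the rate of each kind of event depends on the past. An RTGEM does so with a finite table, indexed by which labels occurred in which of finitely many recent intervals. The main theorem of Gunawardana and Meek (2016, Theorem 1) says that such tables are universal approximators.

There are two difficulties in proving this. A table cannot in general approximate an intensity uniformly over histories, because several events may share an interval. Also, one table must work for observation periods of every length. The original proof introduces a set of good histories, with a cap on the number of events and a minimum spacing between them. It defines the table by suprema over this set, proves a Lipschitz estimate there, and bounds the probabilities of the two ways of being bad. It then bounds two terms of the divergence on and off the good set, and tunes the cap and the spacing.

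We replace all of these steps with one inequality, which bounds the divergence per unit time by the expected largest error over the subsets of a finite Poisson set. Time does not appear in this bound. Since a finite set has finitely many subsets, it is enough for the error to vanish at each fixed history, and continuity gives this at once.

Our main contribution is this proof, given in full in Appendix A.1. The rest of the paper is not needed for it. We show there that the theorem holds for all bounded measurable intensities, and we reprove the structural consistency theorem of the same paper (its Theorem 9). None of that paper's lemmas is used.

## 2 Related Work

The closest work is Gunawardana and Meek (2016), which contains the only earlier proofs of these theorems that we know. We keep their choice of a fully connected model with fine timescales. They also compare the process with a Poisson process, in order to bound the probability of a bad history. Behrendt (2020) quotes their results and studies the learning algorithm experimentally. Shchur et al. (2020) and Soen et al. (2021) treat universality for other model families, in terms of inter-event densities and of intensities on a bounded interval.

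Our tools are classical. Thinning is due to Lewis and Shedler (1979) and Ogata (1981), and Brémaud and Massoulié (1996) use it systematically as a coupling. The expression for a divergence in terms of intensities is well known (e.g. Atar and Weissman, 2012).

For consistency, we use the fact that a process with finite memory starts afresh after a long gap in a dominating Poisson process. Regeneration arguments of this kind appear in Lindvall (1988), Brémaud and Massoulié (1996) and Costa et al. (2020). The reduction of greedy search to two kinds of score comparison follows Gunawardana and Meek (2016) and, for Bayesian networks, Chickering and Meek (2002).

## 3 Background

A marked point process (m.p.p.) $P$ generates events $(t_i,l_i)$ with $0<t_1<t_2<\cdots$ and labels in a finite set $\mathcal L$. Let $h_t$ be the set of events strictly before $t$, and let $P_{t^*}$ be the law of $h_{t^*}$. The conditional intensities $\lambda_l(t|h)$ determine the likelihood

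$$\prod_{t_i<t^*}\lambda_{l_i}(t_i|h_{t_i})\;\exp\Big(-\sum_l\int_0^{t^*}\lambda_l(t|h_t)\,dt\Big).\tag{1}$$

We call $P$ *stationary* if its intensities are unchanged when $t$ and $h$ are translated together. It has *horizon* $t_h$ if they ignore events earlier than $t-t_h$.

Fix a positive $H\ge t_h$. A *window* is a finite set of pairs $(s,l)\in(0,H]\times\mathcal L$ with distinct *ages* $s$. The window of the process at time $t$ is

$$W_t=\{(t-t_i,l_i):0<t-t_i\le H\}.$$

For a stationary process with horizon $t_h$ we can write $\lambda_l(t|h_t)=f_l(W_t)$. We call the $f_l$ its *window intensities*.

### 3.1 Recursive Timescale Graphical Event Models

Consider a directed graph on $\mathcal L$, with loops allowed, in which each edge carries a *timescale*. This is a finite partition of some $(0,b]$ into half-open intervals, and $b$ is the horizon of the edge. Given a constant $c>0$, the RTGEMs are the models obtained from the edgeless model by finitely many of the following operators:

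- *add* a new edge, with timescale $\{(0,c]\}$;
- *split* an interval of a timescale at its midpoint;
- *extend* a timescale of horizon $b$ by the interval $(b,2b]$.

The *count vector* $c_l(w)$ has one entry for each edge $l'\to l$ and each interval $I$ of its timescale. The entry is the number of events of $w$ with label $l'$ and age in $I$, truncated at 1. (Our proofs apply unchanged to any other fixed threshold.) The finite set of possible count vectors is $C_l$. We write $P\in\mathrm{Markov}(M)$ if $f_l(w)=\lambda_{l,c_l(w)}$ for some table of parameters $\{\lambda_{l,j}\}$. We always take $H$ to be at least the horizons of the models under discussion.

### 3.2 Compensation and Thinning

Suppose that $f_l\le\Lambda$ for all $l$. We use two textbook facts about conditional intensities.

**Compensation** (Andersen et al., 1993, Chapter II). For every bounded measurable function $F$ of windows,

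$$\mathbf E\sum_{t_i<t^*,\ l_i=l}F(W_{t_i})=\mathbf E\int_0^{t^*}F(W_t)f_l(W_t)\,dt.\tag{2}$$

The difference between the sum and the integral has variance $\mathbf E\int_0^{t^*}F(W_t)^2f_l(W_t)\,dt$. We need the variance only for consistency.

**Thinning** (Ogata, 1981). Let $\Pi$ be a unit-rate Poisson process of *candidates* $(t,l,u)$ in $\mathbb R\times\mathcal L\times[0,\Lambda]$. Visit the candidates with $t>0$ in time order. Accept $(t,l)$ if $u\le f_l(W_t)$, where $W_t$ is formed from the events accepted so far. The accepted events then have law $P$.

Let $V_t$ be the window formed from *all* candidates with times in $[t-H,t)$, including any at negative times. By construction,

$$W_t\subseteq V_t,\qquad V_t\text{ has the same law as }V_0,\qquad V_0\text{ is a.s. finite.}\tag{3}$$

The size of $V_0$ is Poisson with mean $N=|\mathcal L|\Lambda H$.

## 4 Universal Approximation

We first state the approximation theorem and the inequality that proves it. We then show that two of its hypotheses can be dropped.

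### 4.1 Smooth Intensities

**Theorem 1** (Gunawardana and Meek, 2016). *Let $P$ be a stationary m.p.p. with finite horizon. Suppose its intensities are bounded above, bounded away from zero, and Lipschitz in $t$ and in the event times. For every $\epsilon>0$ there are an RTGEM $\hat M$ and $\hat P\in\mathrm{Markov}(\hat M)$ such that $\frac1{t^*}D(P_{t^*}\|\hat P_{t^*})<\epsilon$ for all $t^*>0$.*

The following example shows why uniform approximation of the intensities cannot prove this.

**Example 1.** Take one label, and let $f(w)=2-\min(s,1)$, where $s$ is the age of the second most recent event, or $\infty$ if there is none. A window with one event has intensity 1, and a window with two very recent events has intensity near 2. In any given RTGEM with threshold 1, these windows have the same count vector when all the ages are small enough. The uniform error is therefore at least $1/2$.

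The next lemma shows that pointwise approximation is enough. Let

$$\phi(u,v)=u\log\frac uv-u+v .$$

This function is continuous for $u,v>0$ and vanishes exactly when $u=v$. From $1-1/x\le\log x\le x-1$ we get $0\le\phi(u,v)\le(u-v)^2/v$.

**Lemma 2.** *Let $P$ and $\hat P$ have window intensities $f_l\le\Lambda$ and $g_l$, all bounded above and away from zero. Put $\eta(w)=\sum_l\phi(f_l(w),g_l(w))$. Then, for all $t^*>0$,*

$$\frac1{t^*}D(P_{t^*}\|\hat P_{t^*})\le\mathbf E\max_{w\subseteq V_0}\eta(w).$$

To obtain Theorem 1, we fill in the table by evaluating $f_l$ at one representative window for each count vector. As the intervals shrink, $\eta$ stays bounded and tends to zero at every window, so the right side tends to zero.

### 4.2 Measurable Intensities

If we fill in the table with averages of $f_l$, continuity is no longer needed.

**Theorem 3.** *The conclusion of Theorem 1 holds for every stationary finite-horizon m.p.p. whose intensities are measurable and bounded above. The parameters of $\hat P$ can be taken strictly positive.*

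This covers, for instance, processes with a strict refractory period, whose intensities both vanish and jump.

## 5 Consistency

We now turn to learning from one long realization. As in the original paper, we assume that $P$ is Markov with respect to an RTGEM with strictly positive parameters. We first give the limits of the parameter estimates, then describe the search space, and finally treat the search.

### 5.1 Parametric Consistency

Fix an RTGEM $M$, which need not represent $P$. Let $d_{l,j}$ be the amount of time before $t^*$ during which $c_l(W_t)=j$, and let $n_{l,j}$ be the number of $l$-events at such times. By (1), the log likelihood is $\sum_{l,j}(n_{l,j}\log\lambda_{l,j}-d_{l,j}\lambda_{l,j})$. It is maximized by $\hat\lambda_{l,j}=n_{l,j}/d_{l,j}$.

**Lemma 4.** *For every RTGEM $M$ there are constants $r_{l,j},\rho_{l,j}>0$ such that $d_{l,j}/t^*\to r_{l,j}$ and $\hat\lambda_{l,j}\to\rho_{l,j}$ in probability. If $P\in\mathrm{Markov}(M)$, then $\hat\lambda_{l,j}-\lambda_{l,j}=O_P(1/\sqrt{t^*})$.*

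The original argument treats $n_{l,j}$ as Poisson given $d_{l,j}$, which fails in general. For one label with a loop, $d_{l,0}=t^*$ forces $n_{l,0}=0$. We use the variance formula of Section 3.2 instead.

### 5.2 The Structure of RTGEMs

Name each operator by its edge and by the new endpoint it creates, so that successive extensions are different operators. Every split or extension has a unique *predecessor*. This is the operator that creates the interval being split, or the last interval of the timescale being extended. An unused operator is applicable exactly when it adds an edge or its predecessor has been used.

The operators thus form a forest of $|\mathcal L|^2$ binary trees. We identify an RTGEM with its set of operators, so the RTGEMs are the finite sets closed under taking predecessors. If $M'\subseteq M$, each count vector $j$ of $M$ determines a count vector $\pi(j)$ of $M'$, and $\mathrm{Markov}(M')\subseteq\mathrm{Markov}(M)$. We call $(M',M)$ a *step* if $M$ consists of $M'$ and one more operator.

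### 5.3 Structural Consistency

The score $\mathcal S(M)$ is the maximized log likelihood minus $\sum_l|C_l|\log t^*$. The algorithm of Gunawardana and Meek has two phases.

- **ForwardSearch** starts from the edgeless model and works in passes. Each pass lists the currently applicable operators, tries each once, and keeps those that raise the score. The search stops after a pass that changes nothing.
- **BackwardSearch** removes one operator at a time, for as long as some removal leaves an RTGEM with a higher score.

**Definition 1.** Let $M^*$ be the minimal RTGEM representing $P$. A step $(M',M)$ is *essential* if its operator belongs to $M^*$. We say that $P$ exhibits *detailed balance* if, for some essential step and some label $l$, the model $M$ has count vectors $j_1\ne j_2$ with $\pi(j_1)=\pi(j_2)$ and $\rho_{l,j_1}=\rho_{l,j_2}$.

The original definition writes $\rho_{l,j}$ as a duration-weighted average of the parameters of $P$ in a finer model. The two forms agree by Lemma 4, because $n_{l,j}$ and $d_{l,j}$ are sums of the finer model's statistics.

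**Theorem 5** (Gunawardana and Meek, 2016). *Suppose $P$ has minimal model $M^*$ and does not exhibit detailed balance. Then ForwardSearch followed by BackwardSearch returns $M^*$ with probability tending to one as $t^*\to\infty$.*

## 6 Conclusions

The universality of RTGEMs rests on two facts: fine count vectors locate the events of any fixed window, and the window of the process always lies inside a Poisson window. Smoothness and a lower bound on the intensities are not needed.

Our argument does use the upper bound and the finite horizon, which together make the Poisson window finite. We have not addressed the conjecture of Gunawardana and Meek that the learned model predicts consistently when $P$ is not an RTGEM.

## A Proofs

### A.1 Universal Approximation

**Proof of Lemma 2.** Take the expected logarithm of the ratio of the likelihoods (1), and apply (2) with $F=\log(f_l/g_l)$:

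$$D(P_{t^*}\|\hat P_{t^*})=\sum_l\mathbf E\Bigg[\sum_{t_i<t^*,\ l_i=l}\log\frac{f_l}{g_l}(W_{t_i})+\int_0^{t^*}(g_l-f_l)(W_t)\,dt\Bigg]=\int_0^{t^*}\mathbf E\,\eta(W_t)\,dt.$$

By (3), for every $t$,

$$\mathbf E\,\eta(W_t)\le\mathbf E\max_{w\subseteq V_t}\eta(w)=\mathbf E\max_{w\subseteq V_0}\eta(w).\qquad\square$$

**Proof of Theorem 1.** Let the intensities lie in $[\check\lambda,\Lambda]$ with $\check\lambda>0$, and take $H=2^mc\ge t_h$ for an integer $m\ge0$. Let $M_k$ have all edges, including loops, with every timescale dividing $(0,H]$ into cells of length $\delta_k=2^{-k}c$. This is an RTGEM: add each edge, extend it $m$ times, and split.

All labels have the same count vector in $M_k$. For each value of this vector, choose as its representative a window that has this value and as few events as possible. Let $R_k(w)$ be the representative of the count vector of $w$. The window intensities $f_l(R_k(w))$ define a process $\hat P^k\in\mathrm{Markov}(M_k)$.

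Fix a window $w$. For large $k$ its events lie in different cells, so $R_k(w)$ is obtained by moving each event within its cell. Labels and order are preserved, and each age changes by at most $\delta_k$. By continuity, $f_l(R_k(w))\to f_l(w)$. Since $\phi$ is continuous on $[\check\lambda,\Lambda]^2$ and zero on the diagonal, the functions

$$\eta_k(w)=\sum_l\phi\big(f_l(w),f_l(R_k(w))\big)$$

are uniformly bounded and tend to zero at every $w$. Almost surely $V_0$ has finitely many subsets, so Lemma 2 and bounded convergence give

$$\sup_{t^*>0}\frac1{t^*}D(P_{t^*}\|\hat P^k_{t^*})\le\mathbf E\max_{w\subseteq V_0}\eta_k(w)\longrightarrow0.\qquad\square$$

### A.2 Measurable Intensities

**Proof of Theorem 3.** Lemma 2 remains true without the lower bound on $f_l$, with $0\log0=0$. Indeed, (2) extends to nonnegative $F$ by monotone convergence. It can then be applied to the positive and negative parts of $\log(f_l/g_l)$, because $f_l|\log(f_l/g_l)|$ is bounded.

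For a Borel set $A$ of windows, let $\mu(A)$ be the expected number of subsets of $V_0$ that belong to $A$. The measure $\mu$ has finite total mass $\mathbf E\,2^{|V_0|}=e^N$. Bounding the maximum in Lemma 2 by a sum gives

$$\sup_{t^*>0}\frac1{t^*}D(P_{t^*}\|\hat P_{t^*})\le\sum_l\int\phi(f_l,g_l)\,d\mu.\tag{4}$$

Take $M_k$ and $R_k$ as in A.1, and let $\mathcal F_k$ be the $\sigma$-field generated by the count vector of $M_k$. These $\sigma$-fields increase. Together they generate the Borel sets, since $R_k$ is $\mathcal F_k$-measurable and $R_k(w)\to w$.

Fix $l$ and write $f=f_l$. Let $\bar f_k$, with values in $[0,\Lambda]$, be the conditional expectation of $f$ given $\mathcal F_k$ under the probability measure $e^{-N}\mu$. By martingale convergence, $\bar f_k\to f$ $\mu$-almost everywhere. Put $g_l=\bar f_k+1/k$, which is a positive table for $M_k$. In an integral against an $\mathcal F_k$-measurable function we may replace $f$ by $\bar f_k$, so

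$$\int\phi(f,g_l)\,d\mu=\int\Big(f\log f-\bar f_k\log g_l+\tfrac1k\Big)d\mu\le\int\Big(f\log f-\bar f_k\log\bar f_k+\tfrac1k\Big)d\mu.$$

As $x\log x$ is continuous on $[0,\Lambda]$, the last integral tends to zero by bounded convergence. Now apply (4). $\square$

### A.3 Parametric Consistency

**Proof of Lemma 4.** Let the parameters of $P$ lie in $[\check\lambda,\Lambda]$ with $\check\lambda>0$. Call a time $\tau$ *quiet* if $V_\tau=\emptyset$. The events $\{V_{iH}=\emptyset\}$, $i\in\mathbb Z$, are independent and have probability $e^{-N}$. Hence the quiet times are a.s. unbounded in both directions.

Two runs of thinning on $\Pi$, started at any two times before a quiet time $\tau$, both have empty windows at $\tau$ and so agree from then on. The window at time $t$ is therefore the same for all sufficiently early starting times. Call it $\tilde W_t$. We have $W_t=\tilde W_t$ after the first positive quiet time.

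Now $\tilde W_t$ is a fixed measurable function of $\Pi$ shifted by $t$, and $\Pi$ is ergodic under time shifts (Daley and Vere-Jones, 2008, Chapter 12). For bounded measurable $F$, Birkhoff's theorem therefore gives

$$\frac1{t^*}\int_0^{t^*}F(W_t)\,dt\to\mathbf E\,F(\tilde W_0)\quad\text{a.s.}\tag{5}$$

Take $F=\mathbf 1(c_l=j)$. Then $d_{l,j}/t^*\to r_{l,j}=\Pr(c_l(\tilde W_0)=j)$. With positive probability, $c_l(V_0)=j$ and every candidate in $[-H,0)$ has $u\le\check\lambda$. On this event all these candidates are accepted, so $\tilde W_0=V_0$. Thus $r_{l,j}>0$.

By compensation, the variable

$$Z=n_{l,j}-\int_0^{t^*}(Ff_l)(W_t)\,dt$$

has mean zero and variance at most $\Lambda t^*$, so $Z=O_P(\sqrt{t^*})$. Applying (5) to $Ff_l$ gives $\hat\lambda_{l,j}\to\rho_{l,j}=\mathbf E[(Ff_l)(\tilde W_0)]/r_{l,j}\ge\check\lambda$ in probability. If $P\in\mathrm{Markov}(M)$, the integral in $Z$ equals $\lambda_{l,j}d_{l,j}$. In that case $\hat\lambda_{l,j}-\lambda_{l,j}=Z/d_{l,j}=O_P(1/\sqrt{t^*})$. $\square$

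### A.4 Structural Consistency

**Proof of Theorem 5.** Fix a step $(M',M)$, and mark the quantities of $M'$ with primes. By Lemma 4, all counts and durations are positive with probability tending to one. Writing both log likelihoods in terms of the statistics of $M$ gives

$$\mathcal S(M)-\mathcal S(M')=G-\kappa\log t^*,\qquad G=\sum_{l,j}d_{l,j}\,\phi\big(\hat\lambda_{l,j},\hat\lambda'_{l,\pi(j)}\big),$$

where $\kappa>0$ is the number of extra parameters. Each of the following holds with probability tending to one.

(a) *If the step is essential, it raises the score.* By Lemma 4,

$$G/t^*\to\sum_{l,j}r_{l,j}\,\phi(\rho_{l,j},\rho'_{l,\pi(j)})$$

in probability. Since $\kappa>0$, some label $l$ has count vectors $j_1\ne j_2$ with $\pi(j_1)=\pi(j_2)$. In the absence of detailed balance $\rho_{l,j_1}\ne\rho_{l,j_2}$, so one of them differs from $\rho'_{l,\pi(j_1)}$. The limit is therefore positive.

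(b) *If $M'\supseteq M^*$, the step lowers the score.* Both models represent $P$. By Lemma 4, $\hat\lambda_{l,j}$ and $\hat\lambda'_{l,\pi(j)}$ are within $O_P(1/\sqrt{t^*})$ of the same positive number. Since $d_{l,j}\le t^*$ and $\phi(u,v)\le(u-v)^2/v$, we get $G=O_P(1)$.

Let $q$ be the number of operators in $M^*$. Only finitely many RTGEMs lie within the first $q+1$ levels of the forest. With probability tending to one, (a) and (b) hold simultaneously for all steps among them. We work on this event. Pass $i$ of ForwardSearch involves only the first $i$ levels, so (a) and (b) govern the first $q+1$ passes.

If a pass starts at $M\not\supseteq M^*$, a shallowest operator of $M^*\setminus M$ is applicable, and by (a) it is kept when its turn comes. So $M\supseteq M^*$ after at most $q$ passes. By (b), the next pass changes nothing, and ForwardSearch stops.

By (a), BackwardSearch never removes an operator of $M^*$. While $M\ne M^*$, a deepest operator of $M\setminus M^*$ has no successor in $M$, because $M^*$ is closed under taking predecessors. It can therefore be removed, and by (b) this raises the score. Hence BackwardSearch stops exactly at $M^*$. $\square$
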